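# On likelihood cross-validation with thin-tailed kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study density estimators on $\mathbb R^d$ whose kernel is proportional to $\exp(-|z|^\kappa)$, $\kappa>\frac12$. For every density giving finite Kullback–Leibler loss, we expand both the loss and the likelihood cross-validation criterion about expected loss. Apart from terms free of the window, each expansion has one explicit nearest-neighbour term and a remainder smaller than expected loss by a power of $n$, almost surely and uniformly over all windows. Hall (1987) obtained such expansions in probability, without a rate, for univariate densities with compact support and power-law ends. We deduce that the performance of the normal kernel depends on dimension. For $d\ge3$, cross-validation asymptotically minimises loss whenever $\int f\log^+f<\infty$ and $P(|X|>r)=o(r^{-2(d+4)/(d-2)})$, and $o$ cannot be replaced by $O$. For $d=2$ it does so for every log-concave density. For $d=1$ it fails even for the normal density.

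*Key words and phrases.* Density estimation, Kullback–Leibler loss, likelihood cross-validation, nearest neighbours, normal kernel.

## 1. Introduction and discussion

This paper identifies, for a general multivariate density, the term which can prevent likelihood cross-validation from minimising Kullback–Leibler loss. In this section we set out the problem, describe the results and compare them with earlier work.

### 1.1. Loss and cross-validation

Let $X,X_1,X_2,\dots$ be independent with density $f$ on $\mathbb R^d$. Throughout, the kernel is the density

$$K(z)=A\exp(-|z|^\kappa),\qquad \kappa>\tfrac12. \tag{1.1}$$

Up to scale, $\kappa=2$ gives the normal kernel. Put $K_h(z)=h^{-d}K(z/h)$ and $\hat f(x|h)=n^{-1}\sum_iK_h(x-X_i)$. With $L(f,g)=\int f\log(f/g)$, raw and expected loss are

$$L_n(h)=L\{f,\hat f(\cdot|h)\},\qquad l_n(h)=EL_n(h).$$

They are finite if and only if

$$E|X|^\kappa<\infty\quad\text{and}\quad\int f\log^+f<\infty; \tag{1.2}$$

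see Section 2.4.

Let $\hat f_i$ be the estimator computed without $X_i$. Likelihood cross-validation [5, 8] selects a maximiser $\hat h$ of

$$CV(h)=n^{-1}\sum_{i=1}^n\log\hat f_i(X_i|h).$$

We maximise over all $h>0$. A maximiser exists almost surely, since $CV$ is continuous and tends to $-\infty$ at both ends. We call cross-validation *optimal* if

$$L_n(\hat h)\big/\inf_{h>0}L_n(h)\to1\quad\text{and}\quad l_n(\hat h)\big/\inf_{h>0}l_n(h)\to1$$

in probability. We say that it *fails by the factor* $\Theta>1$ if

$$\limsup_{n\to\infty}P\Big\{L_n(\hat h)>\Theta\inf_{h>0}L_n(h)\Big\}>0.$$

### 1.2. Influence of isolated observations

Hall [9, Theorems 2.3 and 2.5] expanded $CV$ and $L_n$ for densities on a bounded interval which behave like powers at its ends. His expansions contain random "tail-effect" terms, generated by the extreme observations. The remainders are negligible in probability for $n^{-1+\varepsilon}\le h\le n^{-\varepsilon}$.

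For the kernels (1.1), no regularity of $f$ is needed. Define

$$T(x)=\min_i|x-X_i|,\qquad T_i=\min_{j\ne i}|X_i-X_j|,$$

$$\hat\tau_n=n^{-1}\sum_iT_i^\kappa,\qquad\tilde\tau_n=\int T^\kappa f,\qquad\tau_n=E\tilde\tau_n.$$

Our main result, Theorem 2.2, shows under (1.2) alone that

$$\begin{aligned}-CV(h)&=l_n(h)\{1+o(1)\}+h^{-\kappa}(\hat\tau_n-\tau_n)+\text{a term free of }h,\\ L_n(h)&=l_n(h)\{1+o(1)\}+h^{-\kappa}(\tilde\tau_n-\tau_n).\end{aligned}$$

This holds in every dimension, almost surely and uniformly in $h>0$. The $o(1)$ terms decrease like a power of $n$.

### 1.3. Influence of dimension

As $h$ decreases, the tail-effect terms grow like $h^{-\kappa}$, whereas ordinary sampling variance grows like $h^{-d}$. A kernel which is too thin on the line may therefore be adequate in higher dimensions. For the normal kernel, and under (1.2), Section 3 gives the following.

- If $d\ge3$, cross-validation is optimal whenever $P(|X|>r)=o(r^{-2(d+4)/(d-2)})$. The statement is false with $O$ in place of $o$.
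- If $d=2$, it is optimal whenever $f$ is log-concave or has bounded support.
- If $d=1$ and $f$ is normal, it fails by every factor.
- For Student's density with $q>2$ degrees of freedom, it is optimal if and only if $d\ge3$ and $q\ge2d/(d-2)$.

### 1.4. Conclusions

For the kernels (1.1), the only obstacle to optimality is the fluctuation of two nearest-neighbour averages, neither of which involves $h$. None of our optimality results assumes that $f$ is differentiable.

We consider only scalar windows and kernels of the exact form (1.1), so the other thick-tailed kernels of [9] are not covered. We do not derive limit laws for the tail-effect terms. Nor do we decide optimality for light-tailed densities when $\kappa>d\ge2$.

### 1.5. Related work

The closest work is [9]. From it we take the comparison of $-\log\hat f$ with $(T/h)^\kappa$, and the device of adding a multiple of $(nh^d)^{-1}$ to $E\hat f$. Stone [16] proved optimality of squared-error cross-validation assuming only that the density and its marginals are bounded. Theorem 3.1 is a counterpart for likelihood cross-validation.

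Consistency and inconsistency are treated in [2], [3] and [14]. Marron [11, 12] and van Es [18] analyse modified likelihood criteria confined to a region where $f$ is bounded below. The optimality theorem of [17] requires candidate densities bounded away from zero and infinity, and validation samples of growing size. Wu [19] alters the criterion to resist heavy tails. A lower bound for the normal-kernel window in terms of $\hat\tau_n$ appears in [10]. Loss in dimensions growing with $n$ is studied in [1].

Section 2 gives the expansions, and Section 3 applies them under conditions on the tails of $f$.

## 2. General densities

Write $\mu=K_h*f$. Then $l_n(h)=B(h)+V$, where $B(h)=L(f,\mu)$ is the bias component and $V=\int fE\log(\mu/\hat f)$ is the variance component. Let $F$ be the distribution of $X$, let $\mathbb B(x,r)$ denote a closed ball, and put $\ell=\log n$.

We always take $n$ sufficiently large. In this section, $C$ and $c$ are positive constants depending only on $d$ and $\kappa$, while $c_f$ may also depend on $f$. Their values may change from line to line.

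### 2.1. Expected loss

Partition $\mathbb R^d$ into a regular grid of cubes $I$ of diameter $t$, and define

$$N(t)=\sum_I\min\{1,nF(I)\},\qquad J(n,h)=B(h)+n^{-1}N(h).$$

Thus $N(t)$ has the order of the expected number of occupied cubes.

**Theorem 2.1.** *Assume (1.1) and (1.2). For all large $n$, all $h>0$ and all $u\ge0$,*

$$cJ(n,h)\le l_n(h)\le B(h)+Cn^{-1}N(h)+h^{-\kappa}E\int(T^\kappa-h^\kappa)_+f, \tag{2.1}$$

$$B(h)\ge c_f\min(1,h^4),\qquad J(n,h)\ge c_f\min\{1,h^4+(nh^d)^{-1}\}, \tag{2.2}$$

$$L_n(h)\ge\tfrac12\int\{(T/h)^\kappa-u\}_+f-Ce^{-u/2}. \tag{2.3}$$

### 2.2. Likelihood cross-validation and raw loss

Let $f_n=\min\{n^3,\max(f,n^{-3})\}$ and

$$Q(n)=n^{-1}\sum_i\{\log f_n(X_i)-E\log f_n(X_i)\}.$$

Define remainders $R_1$ and $R_2$ by

$$-CV(h)+\int f\log f+Q(n)=l_n(h)+h^{-\kappa}(\hat\tau_n-\tau_n)+R_1(n,h), \tag{2.4}$$

$$L_n(h)=l_n(h)+h^{-\kappa}(\tilde\tau_n-\tau_n)+R_2(n,h). \tag{2.5}$$

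Put $\gamma=\min(\frac12,\kappa/d)$ and $\eta=(d-4+8\gamma)/(2d+8)$. Since $\kappa>\frac12$, we have $d^2+8\kappa>4d$, and so $\eta>0$.

**Theorem 2.2.** *Assume (1.1) and (1.2). With probability one, for all large $n$ and all $h>0$,*

$$|R_1(n,h)|+|R_2(n,h)|\le(\log n)^6n^{-1/2}\min\{1,J(n,h)\}^\gamma. \tag{2.6}$$

*Consequently, almost surely,*

$$\sup_{h>0}\frac{|R_1(n,h)|+|R_2(n,h)|}{l_n(h)}=O\{n^{-\eta}(\log n)^6\}. \tag{2.7}$$

**Remark 2.1.** When $d=1$ we have $\eta=1/10$. For the densities of [9, Section 2], splitting $\hat\tau_n$ and $\tilde\tau_n$ at the midpoint of the support gives the two tail-effect terms in each of Theorems 2.3 and 2.5 of that paper.

### 2.3. Size of the tail-effect terms

Put $M(t)=nP(T_1>t)$ and

$$\Lambda_n=\int_0^\infty t^{\kappa-1}\min\{N(t)^{1/2},M(t)\}\,dt,\qquad\Omega_n=\inf_{h>0}nh^\kappa l_n(h).$$

**Theorem 2.3.** *Assume (1.1) and (1.2). Then*

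$$E|\hat\tau_n-\tau_n|+E|\tilde\tau_n-\tau_n|\le C\Lambda_n/n.$$

*If $\Lambda_n=o(\Omega_n)$, cross-validation is optimal.*

### 2.4. Proofs

We use the standard inequalities $L(f,g)\ge\int(f^{1/2}-g^{1/2})^2$ and $L(f,g)\ge\frac12(\int|f-g|)^2$. Young's inequality gives, for $\psi\ge0$,

$$\int f\psi\le L(f,g)+\int g(e^\psi-1). \tag{2.8}$$

If $L_n(h)<\infty$, then (2.8) with $g=\hat f$ and $\psi$ a small multiple of $|x|^\kappa$ gives the first part of (1.2). The second part follows since $\hat f$ is bounded. Conversely, (1.2) gives finite expected loss because $\hat f(x|h)\ge n^{-1}K_h(x-X_1)$. It also makes $\int f\log f$ finite, because $L(f,K)\ge0$.

Put

$$k(z)=e^{-|z/h|^\kappa},\quad\lambda(y)=nEk(y-X),\quad\xi=1+\lambda,\quad a=A/(nh^d),\quad\nu=N(h)/n,$$

so that $\mu=a\lambda$. We have

$$1\le N(t)\le n,\qquad N(t)\le(2+h/t)^dN(h),\qquad h^dN(h)\ge\int\min(1,nh^df). \tag{2.9}$$

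The first two statements use subadditivity of $\min(1,\cdot)$, and the third holds cube by cube. On a cube $I$ of diameter $h$ we have $\lambda\ge e^{-1}nF(I)$. Also, $h^d\mu$ increases with $h$. Therefore

$$\int f/\xi\le e\nu,\qquad B(h')\le B(h)+d\log(h'/h)\quad(h'\ge h). \tag{2.10}$$

**Proof of Theorem 2.1.** Let $\phi_f$ and $\phi_K$ be the characteristic functions of $f$ and $K$. Fix $v\ne0$ with $\phi_f(v)\ne0$. Then

$$\{2B(h)\}^{1/2}\ge\int|f-\mu|\ge|\phi_f(v)|\{1-\phi_K(hv)\}\ge c_f\min(1,h^2). \tag{2.11}$$

By (2.9), $\nu\ge\min\{1,(nh^d)^{-1}\}\int\min(1,f)$. This proves (2.2).

For (2.3), use (2.8) with $\psi=\frac12\{(T/h)^\kappa-u\}_+$. Since $T(x)\le|x-X_i|$ for each $i$,

$$\int\hat f(e^\psi-1)\le e^{-u/2}\int K(z)e^{|z|^\kappa/2}\,dz=Ce^{-u/2}.$$

To prove (2.1), let $S=\sum_ik(y-X_i)$ and $\Phi(z)=z-1-\log z$, so that $V=\int fE\Phi(S/\lambda)$. Note that $S\ge e^{-t}$, where $t=(T/h)^\kappa$.

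If $\lambda<1$, then $E\Phi(S/\lambda)\le Et$. If $\lambda\ge1$, use $\Phi(z)\le C(z-1)^2$ for $z\ge\frac12$, $\Phi(z)\le-\log z$ for $z<\frac12$, and Chernoff's bound $P(S<\lambda/2)\le e^{-\lambda/8}$. These give

$$E\Phi(S/\lambda)\le C/\lambda+(1+\log\lambda)e^{-\lambda/8}+E(t-1)_+.$$

In both cases $E\Phi(S/\lambda)\le C/\xi+E(t-1)_+$. The upper bound follows from (2.10).

For the lower bound, put $\lambda_2=nEk(y-X)^2$ and $\sigma^2=\operatorname{var}S=\lambda_2-\lambda^2/n$. As $E(S-\lambda)^3\le\sigma^2$, the Cauchy–Schwarz inequality gives

$$E(S^{1/2}-\lambda^{1/2})^2\ge\frac{\sigma^4}{2E\{(S-\lambda)^2(S+\lambda)\}}\ge\frac{\sigma^2}{4\xi}.$$

Since $\Phi(z)\ge(z^{1/2}-1)^2$, it follows that

$$4V+n^{-1}\ge\int f\lambda_2/(\lambda\xi). \tag{2.12}$$

For a grid cube $I$ of diameter $h$, let $I^*$ be its $h$-neighbourhood. Then

$$h^d\sup_I\mu\le C\int_{I^*}\mu,\qquad F(I^*)\le C\int_I\mu. \tag{2.13}$$

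The second inequality holds because points of $I$ and $I^*$ are at most $2h$ apart. The first follows from $h^dk(z)\le C\int_{|v|\le h}k(z+v)\,dv$. This is clear for $|z|<h$. For $|z|\ge h$, restrict the integral to the ball of radius $h/2$ centred at $-hz/(2|z|)$.

Call $I$ bad if $F(U)<\frac14\int_U\mu$ for $U=I$ or $U=I^*$. In that case

$$F(I)\le\Big\{\Big(\int_U\mu\Big)^{1/2}-F(U)^{1/2}\Big\}^2\le\int_{I^*}(f^{1/2}-\mu^{1/2})^2.$$

So the bad cubes have total mass at most $CB(h)$.

On any other cube, (2.13) gives $\lambda\le CnF(I)$, while $\lambda_2\ge e^{-2}nF(I)$. Such a cube contributes at least $cn^{-1}\min\{1,nF(I)\}$ to the integral in (2.12). Hence $J\le C(l_n+n^{-1})$. The term $n^{-1}$ may be dropped, since $J\ge c_fn^{-4/(d+4)}$ by (2.2). □

**Proof of Theorem 2.2.** For a collection $\mathcal Y$ of $m$ points, define

$$S=\sum_{z\in\mathcal Y}k(y-z),\qquad t=\{\operatorname{dist}(y,\mathcal Y)/h\}^\kappa,\qquad G(y,\mathcal Y)=\log S+t.$$

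Then $0\le G\le\log m$. Let $\Delta(y,x)$ be the change in $G$ when $x$ is added to $\mathcal Y$. Put $w(y,x)=k(y-x)/\{S+k(y-x)\}$, and let $\iota(y,x)$ be the indicator of $|y-x|<\operatorname{dist}(y,\mathcal Y)$.

If $\iota=0$, then adding $x$ leaves $t$ unchanged, and $k(y-x)\le S$. Hence, for $m<n$,

$$|\Delta|\le2w+\ell\iota,\qquad|\Delta-\log\{1+k(y-x)/S\}|\le t\iota. \tag{2.14}$$

Let $\mathcal X=\{X_1,\dots,X_n\}$ and

$$Y_1(h)=n^{-1}\sum_iG(X_i,\mathcal X\setminus X_i),\qquad Y_2(h)=\int G(y,\mathcal X)f(y)\,dy.$$

When $\mathcal Y=\mathcal X\setminus X_n$, exchangeability shows that $w(y,X_n)$ and $\iota(y,X_n)$ have means at most $1/n$. Thus $|EY_2-EY_1|\le C\ell/n$. Since $-\log\hat f=-\log a+t-G$ when $\mathcal Y=\mathcal X$, we obtain, uniformly in $h$,

$$R_1=Q(n)-(Y_1-EY_1)+O(\ell/n),\qquad R_2=-(Y_2-EY_2). \tag{2.15}$$

We shall show that an extra observation changes $nY_2$ and $nY_1-\sum_i\log f_n(X_i)$ by nearly constant amounts. Three lemmas are needed. Write $\|\cdot\|$ for the norm of $L^2(F)$.

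**Lemma 2.4.** *Let $Z$ be an integrable symmetric function of $X_1,\dots,X_n$. Suppose $Z=Z_0+D(X_n)$, where $Z_0$ and the function $D$ depend only on $X_1,\dots,X_{n-1}$, and $|D|\le n^2$. Let $s_1\ge1$, and suppose that with probability at least $1-\delta$,*

$$|D(X_n)|\le s_1\quad\text{and}\quad\|\min(|D|,s_1)\|\le s_2.$$

*Then $|Z-EZ|\le C\{s_1\ell+s_2(n\ell)^{1/2}\}$ with probability at least $1-2n^{-20}-2n^3\delta$.*

**Proof.** Let $D_j$ be the version of $D(X_n)$ with $X_j$ and $X_n$ interchanged, and let $E_j$ denote expectation given $X_1,\dots,X_j$. Then $Z-EZ=\sum_j(E_j-E_{j-1})D_j$.

Let $D_j'$ equal $D_j$ when the corresponding two bounds hold, and zero otherwise. The martingale differences $(E_j-E_{j-1})D_j'$ are bounded by $2s_1$ and have conditional variances at most $s_2^2$. By Freedman's inequality [7], their sum exceeds $x$ in absolute value with probability at most

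$$2\exp\{-x^2/(2ns_2^2+4s_1x)\}.$$

The rest of $Z-EZ$ has mean absolute value at most $2n^3\delta$, so it exceeds 1 in absolute value with at most that probability. □

Following Yurinskii [20], we may apply the lemma to a norm. Let $U_i=U(X_i)$ take values in $L^2(F)$, with $\|U_i\|\le s_1$ and $E\|U_i\|^2\le s_2^2$. Take $Z=\|\sum(U_i-EU_i)\|$. Then $EZ\le s_2n^{1/2}$ and $|D(x)|\le\|U(x)-EU_1\|$. After rescaling, the lemma gives, for any $s_1>0$ and with probability $1-O(n^{-20})$,

$$\Big\|\sum_{i<n}(U_i-EU_i)\Big\|\le C\{s_1\ell+s_2(n\ell)^{1/2}\}. \tag{2.16}$$

Now put $u=100\ell/n$, and let $r(y)$ be the least radius with $F\{\mathbb B(y,r)\}=u$. Define the nonrandom functions

$$\pi(y,x)=F\{\mathbb B(y,|x-y|)\},\qquad\omega(y,x)=\min\{1,u/\pi(y,x)\},$$

$$b(y,x)=k(y-x)/\xi(y),\qquad\theta(y)=\xi(y)^{-1/2}+\min[1,\{r(y)/h\}^\kappa].$$

**Lemma 2.5.** *We have $\|\theta\|\le C\ell\nu^\gamma$ and $\|\omega(y,\cdot)\|^2\le2u$. Moreover,*

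$$\sup_yE\omega(y,X)+\sup_xE\omega(X,x)\le C\ell^2/n.$$

**Proof.** The variable $\pi(y,X)$ is uniform on $(0,1)$, which gives the bounds for fixed $y$.

For fixed $x$ we use Stone's covering argument [15]. Cover $\mathbb R^d$ by $C$ cones with vertex $x$ and angular diameter at most $60^\circ$. If $y$ lies in one of them, then $\mathbb B(y,|x-y|)$ contains every point of that cone within distance $|x-y|$ of $x$. Hence $P\{\pi(X,x)\le s\}\le Cs$, and so $E\omega(X,x)\le Cu\ell$.

If $r(y)>t$, the grid cube of diameter $t$ containing $y$ has mass less than $u$. Therefore $P\{r(X)>t\}\le uN(t)$. By (2.9), for $0<s\le1$,

$$P[\{r(X)/h\}^\kappa>s]\le\min(1,C\ell\nu s^{-d/\kappa})\le C\ell\nu^{2\gamma}s^{-2},$$

where we used $\min(1,z)\le z^{2\gamma}$. Multiply by $2s$ and integrate over $(n^{-1},1)$; the range $s\le n^{-1}$ contributes at most $n^{-2}$. With (2.10), this bounds $\|\theta\|$. □

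**Lemma 2.6.** *Fix $y$ and $h$, and let $\mathcal Y$ be a random sample of size $n-1$ or $n-2$. With probability at least $1-Cn^{-20}$,*

$$|G(y,\mathcal Y)-\log\xi(y)|\le C\ell^2\theta(y),\qquad|\Delta(y,x)-b(y,x)|\le C\ell^2\theta(y)\omega(y,x)\quad\text{for all }x. \tag{2.17}$$

**Proof.** Each of the following holds with the stated probability:

$$|S-\xi|\le C_0\ell\xi^{1/2},\qquad\operatorname{dist}(y,\mathcal Y)\le r(y),\qquad\int w(y,x)f(x)\,dx\le u.$$

The first, with $C_0\ge1$, follows from Bernstein's inequality and $|ES-\xi|\le3$. The second fails with probability at most $(1-u)^{n-2}$.

For the third, choose $s>0$ so that $k(y-X)/\{s+k(y-X)\}$ has mean $u$. Let $U$ be the sum of these ratios over $\mathcal Y$. Failure implies $S<s$, and hence $U<1$. This has probability at most $eEe^{-U}\le e(1-u/2)^{n-2}$.

Suppose all three hold. Then $\iota\le\omega$. Since $w$ decreases with $|x-y|$, we also have $w\pi\le u$, so $w\le\omega$. Further, $b\le C\ell w$ because $S+1\le C\ell\xi$. Thus

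$$|\Delta-b|\le C\ell\omega,\qquad|G-\log\xi|\le2\ell.$$

This proves (2.17) when $\theta\ge(2C_0\ell)^{-1}$.

Otherwise we have $t\le\theta$, $|S/\xi-1|\le C_0\ell\theta\le\frac12$ and $S\ge1$. The bound for $G$ follows at once. With $k=k(y-x)$, (2.14) gives

$$|\Delta-b|\le\theta\iota+(k/S)(S^{-1}+|1-S/\xi|)\le C\ell\theta\omega.\qquad\square$$

Call $y$ *regular* for $\mathcal Y$ when (2.17) holds, and write $\bar J=\min\{1,J(n,h)\}$.

*Bounds for the linear term.* Put $\rho=f/(a\xi)$ and

$$\bar b(x)=nEb(X,x)=\int K_h(y-x)\rho(y)\,dy.$$

Summing over cubes of diameter $h$, as in the covering argument of [4], gives

$$\bar b(x)\le e\sum_I\sup_{y\in I}k(y-x)\le C.$$

By the Cauchy–Schwarz inequality, $(\bar b-1)^2\le(2\bar b+2)\,K_h*(\rho^{1/2}-1)^2$. Therefore

$$\|\bar b-1\|^2\le C\int\{(f\lambda/\xi)^{1/2}-\mu^{1/2}\}^2\le C\Big\{B(h)+\int f/\xi\Big\}.$$

Also $\rho=(f/\mu)(\lambda/\xi)$, so that $\min(1,|\log\rho|)\le C|1-(\mu/f)^{1/2}|+2/\xi$ where $f>0$. Both functions being bounded, we conclude that

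$$\|\bar b-1\|+\|\min(1,|\log\rho|)\|\le C\bar J^{1/2}. \tag{2.18}$$

Finally, Lemma 2.5 and the Cauchy–Schwarz inequality give

$$\Big\|n\int\theta(y)\omega(y,\cdot)f(y)\,dy\Big\|\le C\ell^2\|\theta\|\le C\ell^3\nu^\gamma. \tag{2.19}$$

*A fixed window with $n^{-2}\le h^d\le1$.* Let $\mathcal X'=\mathcal X\setminus X_n$. By Lemma 2.6 and Markov's inequality, the following hold with probability $1-O(n^{-17})$:

- each $X_i$, $i<n$, is regular for $\mathcal X'\setminus X_i$;
- the points which are not regular for $\mathcal X'$ have $F$-measure at most $n^{-3}$.

By Bernstein's inequality, applied conditionally on $X_n$, we may also assume that

$$\sum_{i<n}b(X_i,X_n)\le C\ell,\qquad\sum_{i<n}\omega(X_i,X_n)\le C\ell^2. \tag{2.20}$$

Apply Lemma 2.4 to $Z=nY_1-\sum_i\log f_n(X_i)$. After moving constants into $Z_0$, we may take

$$\begin{aligned}D(x)={}&\{G(x,\mathcal X')-\log\xi(x)\}+\log\{a\xi(x)/f_n(x)\}\\&+\Big\{\sum_{i<n}b(X_i,x)-1\Big\}+\sum_{i<n}\{\Delta(X_i,x)-b(X_i,x)\},\end{aligned}$$

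where $\Delta(X_i,x)$ is computed from $\mathcal X'\setminus X_i$. Always $|D|\le Cn\ell\le n^2$. We bound the four terms in turn, recalling that $n^{-1}\le\nu\le\bar J$.

The first is bounded by $2\ell$. Its norm is at most $C\ell^2\|\theta\|+2\ell n^{-3/2}$.

In the second, $n^{-3}\le a\xi\le n^3$. The term is therefore bounded by $\min(6\ell,|\log\rho|)$, and by (2.18) its norm is at most $C\ell\bar J^{1/2}$.

For the third, note that $\|b(y,\cdot)\|^2\le\{n\xi(y)\}^{-1}$. By (2.10), (2.16) and (2.18), its norm is at most $C\ell\bar J^{1/2}$ with probability $1-O(n^{-20})$.

The fourth is bounded by $C\ell^2\sum_{i<n}\theta(X_i)\omega(X_i,x)$. Apply (2.16) to this sum with $s_1=Cu^{1/2}$ and $s_2=Cu^{1/2}\|\theta\|$, and bound its mean by (2.19). The norm of the fourth term is then at most $C\ell^5\nu^\gamma$, with probability $1-O(n^{-20})$.

In view of (2.20), Lemma 2.4 applies with $s_1=C\ell^4$, $s_2=C\ell^5\bar J^\gamma$ and $\delta=O(n^{-17})$.

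For $Z=nY_2$, take $D(x)=n\int\Delta(y,x)f(y)\,dy-1$, with $\Delta$ computed from $\mathcal X'$. On the event above,

$$|D(x)|\le|\bar b(x)-1|+Cn\ell^2\int\theta(y)\omega(y,x)f(y)\,dy+C\ell n^{-2}.$$

By Lemma 2.5, (2.18) and (2.19), the same $s_1$, $s_2$ and $\delta$ serve. Since $n^{1/2}\bar J^\gamma\ge1$, (2.15) now yields

$$P\{|R_1|+|R_2|>C\ell^{11/2}n^{-1/2}\bar J^\gamma\}\le Cn^{-14}. \tag{2.21}$$

*Uniformity in this range.* Let $t_z=|(y-z)/h|^\kappa$ and $p_z=k(y-z)/S$ for $z\in\mathcal Y$. Since $0\le t_z-t\le-\log p_z$,

$$0\le\frac{\partial G}{\partial\log h}=\kappa\sum_zp_z(t_z-t)\le\kappa\ell.$$

Apply (2.21) at the $O(n\ell)$ windows in the range for which $n\log h$ is an integer. Rounding any other window up to this lattice changes (2.15) by $O(\ell/n)$. By (2.9) and (2.10), it multiplies $\bar J$ by at most $C$. The Borel–Cantelli lemma gives (2.6) for $n^{-2}\le h^d\le1$.

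*The remaining windows.* Here $\bar J\ge c_f$, by (2.2). The restriction on $h$ was used above only for the term involving $f_n$. So for any fixed $h>0$, Lemma 2.4 applies to $nY_1$ and $nY_2$ with $s_1=s_2=C\ell^4$. It gives

$$|Y_j-EY_j|\le C\ell^{9/2}n^{-1/2}$$

with probability $1-O(n^{-14})$.

Each $Y_j$ is continuous and nondecreasing in $h$. Almost surely it rises from $0$ to $\log m$, where $m=n-1$ or $n$. Apply the last bound at $O(n\ell)$ windows at which $EY_j$ takes the values $n^{-1},2n^{-1},\dots$. Monotonicity extends it to all $h$, at a cost of $n^{-1}$.

Hoeffding's inequality gives $Q(n)=O(\ell^{3/2}n^{-1/2})$ almost surely, and (2.6) follows. Result (2.7) is a consequence of $l_n\ge c\bar J$ and $\bar J\ge c_fn^{-4/(d+4)}$. □

**Proof of Theorem 2.3.** Let $\hat M(t)=\#\{i:T_i>t\}$ and $\tilde M(t)=nF\{x:T(x)>t\}$. Their integrals against $\kappa t^{\kappa-1}dt$ are $n\hat\tau_n$ and $n\tilde\tau_n$. The first assertion therefore follows from

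$$E|\hat M-E\tilde M|+E|\tilde M-E\tilde M|\le C\min(N^{1/2},M). \tag{2.22}$$

Fix $t$ and put $p(y)=F\{\mathbb B(y,t)\}$. This is at least the mass of the grid cube containing $y$. Hence

$$E\tilde M=n\int f(1-p)^n\le n\int f/(1+np)\le N(t). \tag{2.23}$$

Also $E\hat M=M$, and $M-E\tilde M=n\int fp(1-p)^{n-1}$ lies in $[0,1]$. So the bound $CM$ in (2.22) is clear, and it suffices to show that both variances are at most $CN(t)$. We use the Efron–Stein inequality [6] in the form $\operatorname{var}Z\le\sum_jE(Z-Z_j)^2$, where $Z_j$ does not depend on $X_j$.

Deleting $X_j$ changes $\hat M$ by at most $1\{T_j>t\}+c_j$. Here $c_j$ counts the observations whose only neighbour within distance $t$ is $X_j$. These are more than $t$ apart, so $c_j\le3^d$. The sum of squared changes is thus at most $C$ times the number of observations with at most one such neighbour. Its mean is at most $Cn\int f/(1+np)\le CN(t)$.

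Deleting $X_j$ increases $\tilde M$ by $nF(U_j)$, where $U_j$ consists of the points within distance $t$ of $X_j$ and of no other observation. By symmetry,

$$EF(U_j)^2\le2\iint_{|y-y'|\le2t,\ p(y')\le p(y)}p(y)\{1-p(y)\}^{n-1}\,dF(y')\,dF(y).$$

For fixed $y$, the admissible $y'$ lie in at most $C$ grid cubes, each of mass at most $p(y)$. Therefore

$$\operatorname{var}\tilde M\le Cn\int f(np)^2(1-p)^{n-1}\le CN(t).$$

This proves (2.22).

If $\Lambda_n=o(\Omega_n)$, the right-hand sides of (2.4) and (2.5) both equal $l_n(h)\{1+o_p(1)\}$ uniformly in $h>0$. Optimality follows. □

## 3. Densities with prescribed tails

We now determine whether cross-validation is optimal for three classes of densities. Constants may depend on $f$ unless we say otherwise. Two of the negative results assume that the bias has an exact order:

$$B(h)/h^\beta\text{ is bounded away from zero and infinity on }(0,1],\text{ for some }\beta>0. \tag{3.1}$$

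### 3.1. Densities satisfying a tail bound

**Theorem 3.1.** *Assume (1.1) with $\kappa<d$, and put $q_0=\kappa(d+4)/(d-\kappa)$.*

(i) *If $\int f\log^+f<\infty$ and $P(|X|>r)=o(r^{-q_0})$ as $r\to\infty$, cross-validation is optimal.*

(ii) *For each $\Theta>1$ there is a bounded, infinitely differentiable density with $P(|X|>r)=O(r^{-q_0})$ for which cross-validation fails by the factor $\Theta$.*

**Remark 3.1.** A finite moment of order $q_0$ implies the tail condition in (i). For the normal kernel, $q_0=14,8,6,5$ when $d=3,4,5,6$. As $d\to\infty$, $q_0$ decreases to 2, the order needed for loss to be finite.

### 3.2. Densities with polynomial tails

**Theorem 3.2.** *Assume (1.1), and that $f(x)(1+|x|)^{d+q}$ is bounded away from zero and infinity, where $q>\kappa$.*

(i) *If $\kappa^{-1}\ge d^{-1}+q^{-1}$, cross-validation is optimal.*

(ii) *If $\kappa^{-1}<d^{-1}+q^{-1}$ and (3.1) holds, it fails by every factor.*

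**Remark 3.2.** For $d=1$ this threshold is announced in [9, Section 3.1]. The same exponent governs laws of large numbers for nearest-neighbour distances [13]. At equality the tail effect exceeds the main effect by a logarithmic factor, as noted in [9], yet cross-validation is optimal. This case is an exception to the rule stated there, that dominant tail effects prevent optimality.

### 3.3. Log-concave densities

**Theorem 3.3.** *Assume (1.1) and (1.2).*

(i) *If $\kappa=d$, and $f$ is log-concave or has bounded support, cross-validation is optimal.*

(ii) *If $d=1<\kappa$, $f$ is log-concave with unbounded support, and (3.1) holds, it fails by every factor.*

**Remark 3.3.** The standard normal and Student densities satisfy (3.1) with $\beta=4$. To see this, let $W$ have density $K$ and put $f_z=\frac12\{f(\cdot+z)+f(\cdot-z)\}$. Convexity gives $B(h)\le EL(f,f_{hW})$. In view of (2.2), it suffices to check that $L(f,f_z)\le C|z|^4$.

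For the normal density, use $f_z/f=e^{-|z|^2/2}\cosh(x\cdot z)$ and $\log\cosh v\ge v^2/2-v^4/12$. For Student's density, $\log f$ has bounded first and second derivatives. Hence $f_z/f\ge e^{-C|z|}$ for all $z$, and $f_z/f=1+O(|z|^2)$ for $|z|\le1$. These give the bound, since $L(f,f_z)=\int f\Phi(f_z/f)$.

### 3.4. Proofs

We begin with one lemma for the positive results and one for the negative results.

**Lemma 3.4.** *If (1.2) holds and $\kappa\le d$, then $\Omega_n\ge cn^{(d-\kappa)/(d+4)}$.*

**Proof.** By absolute continuity, there is a $\delta>0$ such that any $n$ balls of radius $\delta n^{-1/d}$ cover mass at most $\frac12$. Hence $\tilde\tau_n\ge cn^{-\kappa/d}$.

By (2.3) with $u=0$, we get $nh^\kappa l_n(h)\ge cn^{(d-\kappa)/d}$ for $h\le c'n^{-1/d}$, provided $c'$ is small. For $c'n^{-1/d}\le h\le1$, Theorem 2.1 gives the lower bound $c(h^{\kappa-d}+nh^{\kappa+4})$. For $h>1$ it gives $cn$. Each bound is at least $cn^{(d-\kappa)/(d+4)}$. □

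**Lemma 3.5.** *Assume (1.2). Let $\beta,C_0,H>0$, $t_0\ge0$, $h_n\to0$ and $\zeta_n=h_n^{\beta+\kappa}$. Suppose that along a subsequence:*

(a) *$B(h)\ge C_0^{-1}\min(1,h^\beta)$ for all $h$, and $l_n(h)\le C_0h^\beta$ for $h_n\le h\le1$;*

(b) *$\int_0^{t_0}t^{\kappa-1}N(t)^{1/2}dt=o(n\zeta_n)$ and $E(T_1^\kappa-t_0^\kappa)_+\le C_0\zeta_n$;*

(c) *there are sets $\mathcal A_n,\mathcal A_n'$ with $F(\mathcal A_n)\ge1-n^{-1}$, $\liminf nF(\mathcal A_n')>0$ and $\operatorname{dist}(\mathcal A_n,\mathcal A_n')^\kappa\ge Hn\zeta_n+t_0^\kappa$.*

*Then cross-validation fails by the factor $\Theta$, provided $H$ exceeds a number depending only on $\Theta,C_0,\beta,\kappa$.*

**Proof.** Define $\hat\tau_n^*,\tilde\tau_n^*,\tau_n^*$ by replacing each $\kappa$th power of a distance by its excess over $t_0^\kappa$. By (2.22) and (b), this changes $\hat\tau_n-\tau_n$ and $\tilde\tau_n-\tau_n$ by $o_p(\zeta_n)$. Also $\tau_n^*\le C_0\zeta_n$.

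Consider the event that $X_i\in\mathcal A_n'$, all other observations lie in $\mathcal A_n$, and $\tilde\tau^*$ computed from those others is at most $10C_0\zeta_n$. These $n$ events are disjoint. By Markov's inequality, each has probability at least $F(\mathcal A_n')(e^{-1}-\frac1{10})$. On each, $\hat\tau_n^*\ge H\zeta_n$ and $\tilde\tau_n^*\le10C_0\zeta_n$.

Using Theorem 2.2, we conclude that with probability bounded away from zero,

$$\hat\tau_n-\tau_n\ge(H-2C_0)\zeta_n,\qquad|\tilde\tau_n-\tau_n|\le11C_0\zeta_n,\qquad|R_1|+|R_2|\le\tfrac12l_n\ \text{ for all }h.$$

Put $h'=(H-2C_0)^{1/(\beta+\kappa)}h_n$ and $\varepsilon=(2+2C_0)^{-1/\kappa}$. Take $H$ so large that $\varepsilon h'\ge h_n$. For $h\le\varepsilon h'$, (2.4) and (a) give

$$CV(h')-CV(h)\ge(\varepsilon^{-\kappa}-1-\tfrac32C_0)(h')^\beta>0.$$

Thus $\hat h>\varepsilon h'$. By (2.5),

$$L_n(\hat h)\ge(2C_0)^{-1}(\varepsilon h')^\beta-11C_0h_n^\beta,\qquad L_n(h_n)\le13C_0h_n^\beta.$$

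The ratio exceeds $\Theta$ when $H$ is large. □

We also need bounds under the assumption $P(|X|>r)=O(r^{-q})$. Put $R=n^{1/q}$ and $s=qd/(q+d)$. For $t\le R$, define $r\ge t$ by $r^{d+q}=nt^d$. Then $(r/t)^d=nr^{-q}=(R/t)^s$. Counting the cubes which meet $\mathbb B(0,r)$, and using $T_1\le|X_1|+|X_2|$, we obtain

$$N(t)\le C(R/t)^s\quad(t\le R),\qquad M(t)\le2nP(|X|>t/2)\quad(t>0). \tag{3.2}$$

Note too that $d^2+8\kappa>4d$ is equivalent to

$$\frac12-\frac\kappa d<\frac{d-\kappa}{d+4}. \tag{3.3}$$

**Proof of Theorem 3.1.** (i) Take $q=q_0$, so that $R^\kappa=n^{(d-\kappa)/(d+4)}$. Since $q_0>\kappa$, (1.2) holds. By (3.3), $s<2\kappa$. Splitting the integral at $\delta R$ and using (3.2), we find that

$$\Lambda_n\le C\delta^{\kappa-s/2}R^\kappa+o(R^\kappa)$$

for each $\delta\in(0,1)$. Apply Lemma 3.4 and Theorem 2.3.

(ii) Let $g=\psi^4$ be a density supported in the unit ball, with $\psi\ge0$ infinitely differentiable. We first show that its bias satisfies $B_g(h)\le Ch^4$ for all $h$. By (2.10), it suffices to treat $h\le1$.

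The increment $\psi(x+hW)-\psi(x)$ has mean $O(h^2)$ and $j$th absolute moment $O(h^j)$. Hence $\mu_g=K_h*g$ satisfies

$$|\mu_g-g|\le C(\psi^2h^2+h^4).$$

Consider $g\log(g/\mu_g)-g+\mu_g$, whose integral is $B_g$. Where $\psi\ge C_1h$, with $C_1$ large, it is at most $(g-\mu_g)^2/\mu_g\le Ch^4$. Elsewhere $\mu_g\le Ch^4$, and the Lipschitz property of $\psi$ gives $\mu_g\ge cg(\psi/h)^d$. So the integrand is again at most $Ch^4$. Finally, the region $|x|>2$ contributes at most $P(h|W|>1)\le Ch^4$.

Choose integers with $n_{j+1}\ge e^{n_j}$ and $\sum_{j\ge1}2^{(d+4)j}/n_j\le\frac14$, taking $n_1$ large. Given $H\ge1$, put

$$m_j=(2Hn_j)^{-1},\qquad|x_j|=(2H)^{1/\kappa}n_j^{1/q_0}\qquad(j\ge1),$$

and let $x_0=0$, $m_0=1-\sum_{j\ge1}m_j$. Define

$$f(x)=\sum_{j\ge0}m_j2^{jd}g\{2^j(x-x_j)\}.$$

This density is bounded and infinitely differentiable, its components have disjoint supports, and $P(|X|>r)=O(r^{-q_0})$.

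We verify Lemma 3.5 along $n=n_i$, with $\beta=4$, $t_0=2$ and $h_n=n^{-1/(d+4)}$. Then $n\zeta_n=R^\kappa$ and $m_i|x_i|^\kappa=\zeta_n$. The constants $C$ below do not depend on $H$, once $i$ is large.

For (c), let $\mathcal A_n$ be the union of the supports of components $j<i$, and let $\mathcal A_n'$ be the support of component $i$. The $\kappa$th power of their distance is asymptotic to $2Hn\zeta_n$.

The first part of (b) follows from (3.2) and $s<2\kappa$. For the second, use $T_1\le|X_1|+|X_2|$. The event that $X_1$ belongs to a component $j\ge i$ contributes at most

$$C\sum_{j\ge i}m_j(|x_j|^\kappa+E|X|^\kappa)\le C\zeta_n.$$

If $X_1$ belongs to an earlier component, then $T_1>2$ only if that component contains no other observation. This contributes at most $CE|X|^\kappa(1-m_{i-1})^{n-2}$, which is $o(\zeta_n)$ since $m_{i-1}\ge(2H\ell)^{-1}$.

For (a), joint convexity of $L$ gives $B(h)\le\sum_jm_jB_g(2^jh)\le Ch^4$. The lower bound (2.11) is uniform in $H$, because $|\phi_f|\ge\frac34|\phi_g|-\frac14$. Moreover $N(t)\le C(t^{-d}+i)$, and $i=o(n\zeta_n)$. So (2.1) and (2.23) give, for $h_n\le h\le1$,

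$$\begin{aligned}l_n(h)&\le Ch^4+Cn^{-1}N(h)+Ch^{-\kappa}\Big\{n^{-1}\int_h^2t^{\kappa-1}N(t)\,dt+\zeta_n\Big\}\\&\le C\{h^4+(nh^d)^{-1}+h^{-\kappa}\zeta_n\}\le Ch^4.\end{aligned}$$

Thus $C_0$ may be chosen independently of $H$. Take $H$ large. □

**Proof of Theorem 3.2.** (i) Here $s\ge\kappa$, and so $\kappa<d$. Use $N(t)\le n$ for $t\le n^{-1/d}$, and (3.2) elsewhere. Treating $s<2\kappa$ and $s\ge2\kappa$ separately, we get

$$\Lambda_n\le C(R^\kappa+\ell n^{1/2-\kappa/d}).$$

The second term is $o(\Omega_n)$, by (3.3) and Lemma 3.4.

For the first term, let $1\le t\le R$ and $r^{d+q}=nt^d$. If $2r\le|x|\le3r$, then $nF\{\mathbb B(x,t)\}\le C$. Therefore $E\tilde M(t)\ge cnr^{-q}\ge c(R/t)^\kappa$. Taking $u=2\ell$ in (2.3), we find that for $h\le1$,

$$nh^\kappa l_n(h)\ge c\int_{(2\ell)^{1/\kappa}}^Rt^{\kappa-1}(R/t)^\kappa\,dt-C\ge c\ell R^\kappa.$$

For $h>1$ the left-hand side is at least $cn$. Hence $R^\kappa=o(\Omega_n)$, and Theorem 2.3 applies.

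(ii) Now $s<\kappa$. Use Lemma 3.5 with $t_0=0$ and $\zeta_n=R^\kappa/n$. Since $E\tilde M\le\min(N,M)$, (3.2) gives $\tau_n=O(\zeta_n)$, and so $ET_1^\kappa=\tau_{n-1}\le C\zeta_n$. This is (b).

For $h\le1$ we have $N(h)/n\le Ch^{-\kappa}\zeta_n$. So (a) follows from (2.1), (2.2) and (3.1). For (c), take

$$\mathcal A_n=\{|x|\le C_1R\},\qquad\mathcal A_n'=\{|x|\ge(C_1+H^{1/\kappa})R\},$$

with $C_1$ large. Any $H$ is admissible. □

**Proof of Theorem 3.3.** (i) Suppose first that the support is bounded. Then $N(t)\le C(1+t^{-d})$, and $M(t)$ vanishes for $t$ beyond the diameter of the support. For fixed $t$,

$$M(t)\le\sum_InF(I)\{1-F(I)\}^{n-1}\to0.$$

Dominated convergence gives $\Lambda_n\to0$, while $\Omega_n\ge c$ by Lemma 3.4.

Now let $f=e^{-\varphi}$ be log-concave. Such a density satisfies $f(x)\le Ce^{-c|x|}$. After a translation, $\varphi$ is bounded on some ball $\mathbb B(0,r_0)$. Let $\mathcal C=\{\varphi\le\ell/2\}$, with volume $v$, and put $D=\sup_{x\in\mathcal C}|x|$. This convex set contains $\mathbb B(0,r_0)$, so

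$$r_0\le D\le C\min(\ell,v),\qquad v\le C\ell^d.$$

We prove that $\Lambda_n=o(v)$ and $\Omega_n\ge cv$.

*Bound for $\Lambda_n$.* Convexity gives $\varphi\ge9\ell$ outside $20\mathcal C$. That region therefore has mass at most $n^{-4}\int f^{1/2}$. For $t\le1$, the cubes meeting $20\mathcal C$ lie in $(20+r_0^{-1})\mathcal C$. With (2.9), this shows that $N(t)\le Cv\max(1,t^{-d})$ for all $t$.

Put $\varepsilon=\ell^{-1+1/(4d)}$ and $\delta=21\varepsilon D$. For $x\in20\mathcal C$, the ball $\mathbb B(x,\delta)$ contains $\mathbb B\{(1-\varepsilon)x,\varepsilon r_0\}$, on which $f\ge cf(x)^{1-\varepsilon}$. Using $e^{-z}\le z^{-1-\varepsilon}$, we obtain

$$M(\delta)\le Cn^{-3}+Cn^{-\varepsilon}\varepsilon^{-2d}\int f^{\varepsilon^2}\le Cn^{-\varepsilon}\varepsilon^{-4d}.$$

This decreases faster than any power of $\ell$. Since $M$ is nonincreasing and $M(t)\le Cne^{-ct}$, it follows that $\int_\delta^\infty t^{d-1}M(t)\,dt\to0$.

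Finally, $D\le Cv^{1/(2d)}\ell^{1-1/(2d)}$, so $\delta^d\le Cv^{1/2}\ell^{-1/4}$. Hence

$$\Lambda_n\le Cv^{1/2}(\delta^{d/2}+\delta^d)+o(1)=o(v).$$

*Bound for $\Omega_n$.* For $h\ge\ell^{-3}$, (2.2) gives $nh^dl_n(h)\ge v$. So let $h<\ell^{-3}$, and take $y\in\frac12\mathcal C$. Then $f(y)\ge n^{-1/2}$, and $-C\le\varphi\le\ell/2$ on $\mathbb B(y,r_0/2)$. Convexity implies that $f\le Cf(y)$ on $\mathbb B(y,1/\ell)$.

Define $r^d=c_1/\{nf(y)\}$ and $\sigma=(r/h)^d$, and note that $r<1/(2\ell)$. If $c_1$ is small, $\mathbb B(y,r)$ contains no observation with probability at least $\frac34$.

Since $\kappa=d$, the variable $|W|^d$ is standard exponential. The observations outside $\mathbb B(y,r)$ therefore make a mean contribution to $\hat f(y|h)$ of at most

$$Cf(y)e^{-\sigma}+C\exp\{-(h\ell)^{-d}\}\le Cf(y)e^{-\sigma},$$

because $(h\ell)^{-d}\ge\max(2\sigma,\ell^2)$. By Markov's inequality, with probability at least $\frac12$ the nonnegative integrand $f\log(f/\hat f)-f+\hat f$ of $L_n(h)$ is at least $f(y)(\sigma-C_2)$ at $y$.

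If $\sigma\ge2C_2$, the mean of this integrand is at least $c_1/(4nh^d)$. If $\sigma<2C_2$, then $nh^df(y)\ge c$. One of these alternatives holds on at least half the volume of $\frac12\mathcal C$. The first gives $nh^dl_n(h)\ge cv$ directly, and the second gives it through (2.9) and (2.1). Theorem 2.3 completes the proof of (i).

(ii) Let $\chi$ be the quantile function, and put

$$g(u)=u\{\chi'(u)+\chi'(1-u)\},\qquad0<u\le\tfrac12.$$

The distribution and survival functions of a log-concave density are log-concave. So the positive continuous function $g$ is nondecreasing. As the support is unbounded, $\int_0^{1/2}g(u)u^{-1}du=\infty$.

Fix $0<\varepsilon\le\varepsilon_0=(\kappa-1)/(2\kappa)$. The function $g(u)u^{-\varepsilon}$ is unbounded near zero. Hence there are points $u_i\to0$ at which it attains its maximum over $[u_i,\frac12]$. Put

$$g_i=g(u_i),\qquad n=\lfloor e^{-1/\varepsilon}/u_i\rfloor,\qquad\zeta_n=g_i^\kappa/n.$$

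Then $c_\varepsilon n^{-\varepsilon}\le g_i\le g(\frac12)$, and

$$g(u)\le6g_i\max(1,nu)^{\varepsilon_0},\qquad\int_{u_i}^{1/n}g(u)u^{-1}du\ge g_i/\varepsilon. \tag{3.4}$$

We verify Lemma 3.5 with $t_0=0$ and with $C_0$ independent of $\varepsilon$.

By (3.4), one of $\chi(1/n)-\chi(u_i)$ and $\chi(1-u_i)-\chi(1-1/n)$ is at least $g_i/(2\varepsilon)$. The two half-lines on either side of that interval satisfy (c), with $H=(2\varepsilon)^{-\kappa}$.

For (b), note that $\chi'(u)\le Cg_iu^{-1}\max(1,nu)^{\varepsilon_0}$ on $(0,\frac34]$, and that this bound decreases in $u$. Condition on $X_1=\chi(u)$ with $u\le\frac12$. Let $\chi(U)$ be the next observation to the right, with $U=1$ if there is none. Then $E(U-u)^\kappa\le Cn^{-\kappa}$. If $U\le\frac34$,

$$T_1\le Cg_i\big[\log^+\{1/(nu)\}+n(U-u)\max(1,nu)^{\varepsilon_0-1}\big].$$

The event $U>\frac34$ has probability at most $(\frac34)^{n-1}$. Since $X$ has all moments, its contribution to $ET_1^\kappa$ is exponentially small. Now $\kappa(1-\varepsilon_0)>1$. Integrating over $u$, and treating $u>\frac12$ symmetrically, we obtain $\tau_n\le ET_1^\kappa\le C\zeta_n$.

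For (a), exponential decay of $f$ gives $N(h)\le C\ell/h$ for $h\le1$. By (2.1) and (3.1),

$$l_n(h)\le C\{h^\beta+\ell/(nh)+h^{-\kappa}\zeta_n\}.$$

With $h_n=\zeta_n^{1/(\beta+\kappa)}$, we have

$$nh_n^{\beta+1}\ge c_\varepsilon n^{1-(1+\kappa\varepsilon)(\beta+1)/(\beta+\kappa)}.$$

Because $\kappa>1$, the exponent is positive for small $\varepsilon$. Thus $l_n(h)\le Ch^\beta$ on $[h_n,1]$ for large $i$. The lower bound in (a) follows from (2.2) and (3.1). Since $H\to\infty$ as $\varepsilon\to0$, the theorem is proved. □
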